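# MuRE Than Meets the Eye: Capturing Recursive Rules over Convex Entity Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Most region-based knowledge graph embeddings compare entities one coordinate at a time. The known guarantees for such models only cover closed path rules in which no relation is repeated, and recursion is thought to require cross-coordinate comparisons. In this paper, we show that the obstacle lies in the entity domain. When entities range over a fixed polytope instead of a box, MuRE exactly captures every left-linear rule base, and hence every regular set of paths. We then determine which sets of paths can be captured with a positive margin: they are the regular languages in which the length of a long run of one relation only matters modulo 2. MuRE captures all of them, and no coordinate-wise convex model captures more. Finally, we exhibit a knowledge graph and a single rule which no such model can capture together without also capturing a triple that does not follow from them.

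## 1 Introduction

Region-based embeddings represent the entities of a knowledge graph (KG) as points and its relations as regions. The regions then determine a set of captured rules, which should ideally coincide with the consequences of a given rule base. For closed path rules, Charpenay and Schockaert (2024) achieved this with octagons, provided that every non-trivial consequence is *regular*, i.e. mentions no relation twice. Charpenay and Schockaert (2025) obtained the same guarantee for the much simpler regions of MuRE (Balazevic et al., 2019). They left open which other rule bases MuRE can capture and whether octagons or parallelograms capture more. They also noted that their construction relies on very small constants.

Their result has an unusual feature: it fails when entities range over $\mathbb{R}^n$ and holds when they range over a box. We take this as our starting point, and ask what happens when the entity domain is only required to be convex, like the regions themselves. We make three contributions.

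First, we show that MuRE can capture recursion. Over a family of polytopes which does not depend on the rules, it exactly captures every left-linear rule base, in polynomial dimension. This includes the left-regular rule bases, which were previously handled using cross-coordinate comparisons (Pavlović et al., 2024). Over boxes, this is impossible for every coordinate-wise convex model.

Second, we characterize which sets of paths can be captured with a positive margin. The answer is the same for MuRE as for arbitrary coordinate-wise convex regions. In this setting, MuRE is therefore optimal among coordinate-wise models. What cross-coordinate comparisons add is precisely the ability to count repetitions of one relation modulo 3 or more.

Third, we show that full expressivity and rule capture cannot be combined in any coordinate-wise convex model, even for a single regular rule.

## 2 Related Work

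Gutiérrez-Basulto and Schockaert (2018) introduced the notion of rule capture that we use. They also showed that convex combinations of entities can create unintended facts, an idea on which our negative results build. Practical models restrict the shape of the regions, for instance to products of parallelograms in ExpressivE (Pavlović and Sallinger, 2023). Bourgaux et al. (2024) stressed that properties which are proved separately for such models need not hold jointly.

The closest positive result, besides those of Charpenay and Schockaert (2024, 2025), concerns ReshufflE (Pavlović et al., 2024). This model uses constraints $x_i \le y_j$ between different coordinates. Its authors view rule bases as grammars, as we do, and capture all left-regular rule bases, as well as bounded inference with arbitrary ones. They attribute the limitations of earlier models to their coordinate-wise regions. Our results confirm this when a KG has to be captured along with the rules, but not when it comes to capturing left-regular rules themselves.

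Our characterization has two precedents outside KG embedding. The argument that a margin forces a regular language is due to Rabin (1963). For linear recurrent networks with finite precision, Sarrof et al. (2024) and Grazzi et al. (2025) showed that non-negative eigenvalues rule out parity, and Grazzi et al. that real triangular transitions rule out counting modulo 3. Those proofs analyze the powers of a matrix. They do not apply to regions, which are set-valued and interact through the domain.

## 3 Embeddings over Convex Domains

**Preliminaries** Let $\mathcal{R}$ be a finite set of relations. For a non-empty word $w=r_1\cdots r_k$ over $\mathcal{R}$, we write $w\subseteq s$ for the closed path rule
$$r_1(X_0,X_1)\wedge\dots\wedge r_k(X_{k-1},X_k)\rightarrow s(X_0,X_k).$$
A *rule base* $\mathcal{K}$ is a set of such rules. We write $w\preceq u$ if $w$ is obtained from the word $u$ by replacing the head of a rule by its body, zero or more times. We let $L_s=\{w \mid w\preceq s\}$, so that $s\in L_s$.

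It is standard that $\mathcal{K}$ entails $w\subseteq s$ iff $w\in L_s$. For the "only if" direction, interpret each $r$ as the set of pairs $i<j$ with $r_{i+1}\cdots r_j\preceq r$, which gives a model of $\mathcal{K}$.

A *base relation* is one which is not the head of any rule. We call $\mathcal{K}$:

- *left-linear* (*right-linear*) if all relations in a body, except possibly the first (last), are base relations;
- *flat* if bodies only contain base relations;
- *non-recursive* if $\mathcal{R}$ can be ordered such that every head comes after the relations in its body;
- *finite-state* if every $L_s$ is a regular language.

Flat rule bases may be infinite, and simply assign a set of paths to each head. Any rule base has a flat version $\{w\subseteq\hat s \mid w\in L_s\}$, where the fresh relation $\hat s$ holds the inferred $s$-triples and $s$ holds the stated ones.

**Region-Based Embeddings** A *coordinate-wise convex embedding* $(Z,\tau)$ consists of a convex domain $Z\subseteq\mathbb{R}^n$ and non-empty closed convex regions $\tau_i(r)\subseteq\mathbb{R}^2$, for $r\in\mathcal{R}$ and $1\le i\le n$. We write $\tau\models r(\mathbf{x},\mathbf{y})$ if $(x_i,y_i)\in\tau_i(r)$ for all $i$. This covers parallelograms and octagons. In a *MuRE embedding*, every region has the form
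$$\{(x,y)\mid u^-\le\lambda y-x\le u^+\},$$
where $\lambda$ is called the scale factor.

An *$r_1\cdots r_k$-path* is a sequence $\mathbf{x}_0,\dots,\mathbf{x}_k\in Z$ with $\tau\models r_j(\mathbf{x}_{j-1},\mathbf{x}_j)$ for all $j$. As in Charpenay and Schockaert (2025), the rule $w\subseteq s$ is *captured* if $\tau\models s(\mathbf{x}_0,\mathbf{x}_k)$ for every $w$-path. An embedding which captures the rules in $\mathcal{K}$ also captures their consequences. It captures $\mathcal{K}$ *exactly* if it captures no other closed path rule.

**A Fixed Family of Domains** Consider the pyramid
$$P_m=\{(\omega,z_1,\dots,z_m)\mid 0\le z_i\le\omega\le1 \text{ for all } i\}.$$
We refer to $\omega,z_1,\dots,z_m$ as *variables*. The domain $Z_m$ is the linear image of $P_m$ which has one coordinate for each linear form in the variables with integer coefficients and $\ell_1$-norm at most 4. Entities thus pass through one fixed sparse linear layer, with $O(m^4)$ outputs, which is shared by all relations.

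## 4 Expressivity Results

All proofs are given in Appendix A. We first observe that boxes are too restrictive, whatever the shape of the regions.

**Proposition 1** (Boxes)**.** *There is a left-linear rule base with nine rules which is not captured exactly by any coordinate-wise convex embedding whose domain is a product of intervals.*

Changing the domain removes this limitation.

**Proposition 2** (Recursive rules)**.** *Let $\mathcal{K}$ be a finite left-linear or right-linear rule base. Then $\mathcal{K}$ is captured exactly by a MuRE embedding over $Z_m$, where $m$ is linear in $|\mathcal{R}|$ plus the total length of the rules.*

A simple example is the rule $\textit{livesIn}\cdot\textit{partOf}\subseteq\textit{livesIn}$. The proposition also covers every flat finite-state rule base: we generate its bodies with a left-linear grammar, using fresh relations as non-terminals, and discard these relations afterwards. In particular, MuRE captures the flat version of every finite-state rule base.

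Derived relations can also occur later in a body, under a condition which is much weaker than regularity.

**Proposition 3** (Nested rules)**.** *Let $\mathcal{K}$ be finite and non-recursive. Assume that whenever $ur$, with $r\in\mathcal{R}$, is a prefix of a word in some $L_s$, no word $w$ satisfies both $w\preceq u$ and $w\preceq ur$. Then $\mathcal{K}$ is captured exactly by a MuRE embedding over some polytope.*

The assumption holds when all non-trivial entailed rules are regular (after identifying relations that entail each other). Indeed, a violating $w$ would have a suffix $w'\preceq r$, and then $ww'$ would be a prefix of an entailed body with a repeated relation. It also holds when every head has only one rule, since $\preceq$ then preserves the length of the complete unfolding of a word. This includes $\{aa\subseteq b,\ bb\subseteq c\}$, which octagons over $\mathbb{R}^n$ cannot capture exactly (Charpenay and Schockaert, 2024, Proposition 9).

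In the proof of Proposition 2, a non-entailed rule of length $k$ is violated by only $6^{-k}$. To study when such small quantities can be avoided, let $\mathrm{err}_r(\mathbf{x},\mathbf{y})$ be the largest $\ell_1$-distance from $(x_i,y_i)$ to $\tau_i(r)$, over all $i$. For $w=r_1\cdots r_k$, let
$$\mathrm{err}_w(\mathbf{x},\mathbf{y})=\inf\sum_{j=1}^k\mathrm{err}_{r_j}(\mathbf{x}_{j-1},\mathbf{x}_j),$$
where the infimum ranges over all sequences in $Z$ with $\mathbf{x}_0=\mathbf{x}$ and $\mathbf{x}_k=\mathbf{y}$.

**Definition 1** (Margin)**.** *An embedding with a bounded domain captures $\mathcal{K}$ with margin $\delta>0$ if it captures the rules in $\mathcal{K}$ and, for every non-entailed rule $w\subseteq s$, some $w$-path has endpoints $\mathbf{x},\mathbf{y}$ with $\mathrm{err}_{w'}(\mathbf{x},\mathbf{y})\ge\delta$ for all $w'\in L_s$.*

In other words, every wrong rule has a counterexample which survives when triples are accepted up to a total error below $\delta$. Since $s\in L_s$, this implies exact capture. The main obstacle to a margin is the following property, which holds in every dimension.

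**Proposition 4** (Shortening paths)**.** *There is an absolute constant $C$ with the following property. Let $(Z,\tau)$ be a coordinate-wise convex embedding whose domain has $\ell_\infty$-diameter at most $D$. For every relation $a$ and every $a^k$-path with $k\ge3$,*
$$\mathrm{err}_{a^{k-2}}(\mathbf{x}_0,\mathbf{x}_k)\le CD\,\frac{\log k}{k}.$$

For regular sets of paths, this turns out to be the only obstacle.

**Proposition 5** (Characterization)**.** *For a flat rule base $\mathcal{K}$, the following are equivalent:*

1. *$\mathcal{K}$ is captured with a positive margin by a MuRE embedding over some $Z_m$.*
2. *$\mathcal{K}$ is captured with a positive margin by some coordinate-wise convex embedding.*
3. *$\mathcal{K}$ is finite-state and there is an $N$ such that, for all relations $a,s$ and all words $u,v$,*
$$ua^Nv\in L_s\iff ua^{N+2}v\in L_s.$$

*The implication from 2 to 3 holds for arbitrary rule bases.*

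For instance, $\{aaa\subseteq s,\ saaa\subseteq s\}$ is captured exactly by MuRE, but no coordinate-wise convex embedding captures it with a margin. Note that condition 3 only restricts runs of a single relation. MuRE captures the rules $(ab)^{3j}\subseteq s$, $j\ge1$, with a margin. The same holds for the set of all sequences of transpositions whose product is the identity, in any finite symmetric group.

MuRE is also fully expressive (Charpenay and Schockaert, 2025), which suggests that a single embedding might capture a rule base together with exactly the consequences of a given KG. This is not the case.

**Proposition 6** (Graphs and rules)**.** *The following hold for coordinate-wise convex embeddings over any convex domain.*

1. *There is a KG $\mathcal{G}$ with 50 entities and a regular rule $\rho$ such that every embedding which captures $\rho$ and the triples in $\mathcal{G}$ also captures a triple that they do not entail.*
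2. *There is a finite non-recursive set of regular rules which no embedding captures exactly.*

The second part shows that Proposition 2 does not extend to all finite-state rule bases, and that the assumption in Proposition 3 cannot be dropped. In contrast, unrestricted cross-coordinate comparisons capture every finite-state rule base with a margin (Appendix A.7).

## 5 Conclusions

We have studied the entity domain as a design choice for shallow embeddings. One fixed family of polytopes takes MuRE from regular rules to arbitrary left-linear recursion. For sets of paths that have to be captured with a margin, we obtained an exact characterization, in which the shape of the two-dimensional regions plays no role. Cross-coordinate comparisons remain necessary for robust counting beyond parity, for some nested rule bases, and for capturing a KG together with its rules.

## Limitations

Our results concern the region-based variant of MuRE, rather than its Euclidean scoring function, and they do not address learning. The positive results rely on linear dependencies between the coordinates, and in Proposition 3 these depend on the rule base. The negative results assume a convex domain. Inverse relations are only covered when they are treated as separate relations. For rule bases that are not flat, we only show that condition 3 of Proposition 5 is necessary. We do not know whether MuRE exactly captures all finite-state rule bases that mix left-linear and right-linear rules.

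## A Proof of Expressivity Results

We specify MuRE embeddings by listing, for each relation, constraints that compare $\phi(\mathbf{x})$ with $\lambda\phi(\mathbf{y})+u$. Here $\mathbf{x}$ is the head entity, $\mathbf{y}$ is the tail entity, and the form $\phi$ is a coordinate of the domain. Each such inequality or equality defines a MuRE region. Our domains are bounded, so missing bounds can be chosen to be trivial, and unused coordinates receive a trivial region with scale factor 1. Since $\phi$ and $-\phi$ are both coordinates of $Z_m$, a relation may use two scale factors for the same form.

### A.1 Proof of Proposition 1

For distinct $i,l\in\{1,2,3\}$, take the rules $b_1\cdots b_i\subseteq t_l$ and $t_l\,b_{l+1}\cdots b_4\subseteq s$. The words over base relations in $L_s$ have length $i+4-l\ne4$, so $b_1b_2b_3b_4\subseteq s$ is not entailed.

Suppose that these rules are captured exactly over a product of intervals. Consider a $b_1b_2b_3b_4$-path, and let $\xi_0,\dots,\xi_4$ be its values in some coordinate $c$. One of $\xi_1,\xi_2,\xi_3$, say $\xi_l$, lies between the other two. By convexity, $(\xi_0,\xi_l)\in\tau_c(t_l)$.

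Some $t_lb_{l+1}\cdots b_4$-path exists, since the rule $t_lb_{l+1}\cdots b_4\subseteq b_1$ is not captured. Overwriting its coordinate $c$ with $\xi_0,\xi_l,\dots,\xi_4$ gives another such path, because the domain is a product. Hence $(\xi_0,\xi_4)\in\tau_c(s)$. As $c$ was arbitrary, $b_1b_2b_3b_4\subseteq s$ is captured, a contradiction. □

### A.2 Proof of Proposition 2

Let $\mathcal{K}$ be left-linear. Let $Q$ consist of all relations and all non-empty prefixes of rule bodies. Besides $\omega$, we use a variable $h$ and variables $v_{q,e}$ for $q\in Q$ and $e\in\{0,1\}$, so that $m=2|Q|+1$.

Intuitively, $v_{q,e}=1$ states that the word $w$ read so far has length $e$ modulo 2 and that $w\not\preceq q$. The parity lets us pass information from one variable to another, at the cost of amplifying deviations from the intended values. The quantity $1-h$ decays fast enough to compensate for this.

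For every relation $r$, we impose
$$\omega(\mathbf{x})+\omega(\mathbf{y})\ge1,\tag{1}$$
and, for every $v=v_{q,e}$ with $r\preceq q$,
$$(2\omega-h+v)(\mathbf{y})-(2\omega-h+v)(\mathbf{x})\le2.\tag{2}$$
For every base relation $a$, we additionally impose
$$\omega(\mathbf{x})\le\omega(\mathbf{y}),\qquad 6(1-h(\mathbf{y}))\le1-h(\mathbf{x}),\tag{3}$$
and, for all $A=v_{q,1-e}$ and $B=v_{q',e}$ with $qa\preceq q'$,
$$B(\mathbf{x})+B(\mathbf{y})\le1,\qquad (A+2B-\omega)(\mathbf{y})-(A+2B-\omega)(\mathbf{x})\le1.\tag{4}$$
The three levels of $A+2B$ are adapted from the full expressivity proof of Charpenay and Schockaert (2025).

We say that a pair *reaches* $q$ if it satisfies (1), as well as (2) for both $v_{q,0}$ and $v_{q,1}$.

**Lemma 1.** *Let $a$ be a base relation and let $q,q'\in Q$ satisfy $qa\preceq q'$. If $(\mathbf{x},\mathbf{y})$ reaches $q$ and $\tau\models a(\mathbf{y},\mathbf{z})$, then $(\mathbf{x},\mathbf{z})$ reaches $q'$.*

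*Proof.* Constraint (1) is preserved by (3). Constraint (2) can be rewritten as
$$1-h(\mathbf{y})\le2(1-\omega(\mathbf{y}))+(1-v(\mathbf{y}))+(2\omega-h+v)(\mathbf{x}).\tag{5}$$
By the definition of $P_m$, the last term lies between $\omega(\mathbf{x})$ and $3\omega(\mathbf{x})$.

Fix $e$, and let $A=v_{q,1-e}$ and $B=v_{q',e}$. Applying (4) to $(\mathbf{y},\mathbf{z})$ gives
$$A(\mathbf{y})\ge2B(\mathbf{z})-2B(\mathbf{y})-2+\omega(\mathbf{y})\ge4B(\mathbf{z})-4+\omega(\mathbf{y}).$$
By (1), we have $1-\omega(\mathbf{y})\le\omega(\mathbf{x})$, and thus $1-A(\mathbf{y})\le4(1-B(\mathbf{z}))+\omega(\mathbf{x})$. Using (5) with $v=A$, we find
$$1-h(\mathbf{y})\le6\omega(\mathbf{x})+4(1-B(\mathbf{z})).$$
By (3), it follows that $1-h(\mathbf{z})\le\omega(\mathbf{x})+(1-B(\mathbf{z}))$. This implies (5) for $(\mathbf{x},\mathbf{z})$ and $v=B$. □

**Lemma 2.** *Every rule $r_1\cdots r_k\subseteq s$ in $\mathcal{K}$ is captured.*

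*Proof.* As $s$ is not a base relation, we only need to show that the endpoints of an $r_1\cdots r_k$-path reach every $q$ with $s\preceq q$. If $k=1$, this holds because $r_1\preceq q$. Otherwise, $(\mathbf{x}_0,\mathbf{x}_1)$ reaches $r_1$, and $r_2,\dots,r_k$ are base relations. By Lemma 1, $(\mathbf{x}_0,\mathbf{x}_j)$ reaches $r_1\cdots r_j$ for each $j<k$. Since $r_1\cdots r_k\preceq q$, one more application shows that $(\mathbf{x}_0,\mathbf{x}_k)$ reaches $q$. □

**Lemma 3.** *If $r_1\cdots r_k\not\preceq s$, then $r_1\cdots r_k\subseteq s$ is not captured.*

*Proof.* Let $\mathbf{x}_0$ be the origin. For $j\ge1$, let $\omega(\mathbf{x}_j)=1$ and $h(\mathbf{x}_j)=1-6^{-j}$. Let $v_{q,e}(\mathbf{x}_j)$ be 1 if $j\equiv e \pmod 2$ and $r_1\cdots r_j\not\preceq q$, and 0 otherwise. We check the constraints of $r_j$ on $(\mathbf{x}_{j-1},\mathbf{x}_j)$.

- Constraints (1) and (3) are immediate.
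- For $j=1$, constraint (2) holds because $r_1\preceq q$ gives $v(\mathbf{x}_1)=0$. For $j\ge2$, it holds because $2\omega-h+v$ lies in $[1,3]$ at both entities.
- The first part of (4) holds by parity.
- By parity, $A$ and $B$ are never both 1. The second part of (4) therefore holds if $j=1$ or $B(\mathbf{x}_j)=0$. Otherwise $r_1\cdots r_j\not\preceq q'$, hence $r_1\cdots r_{j-1}\not\preceq q$ and $A(\mathbf{x}_{j-1})=1$, so it holds again.

We thus have a path. For its endpoints and $v=v_{s,\,k\bmod2}$, the left-hand side of (2) equals $2+6^{-k}$, which violates a constraint of $s$. □

This proves the left-linear case. All scale factors belong to $\{-1,1,6\}$, so exchanging heads and tails again yields MuRE regions. Applying this to the rule base with reversed bodies proves the right-linear case. □

### A.3 Proof of Proposition 3

Let $U$ be the finite set of prefixes of words in $\bigcup_sL_s$, including the empty word $\varepsilon$ and the words themselves. We use variables $v_u\in[0,1]$ for $u\in U$, subject to
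$$v_u\le v_{u'} \text{ if } u\preceq u',\qquad v_u+v_{ur}\le1 \text{ if } ur\in U.$$
The domain is the image of this polytope under the forms $v_u$ and $2v_u+v_{ur}$.

As $\mathcal{K}$ is non-recursive, we can choose constants $c_r\ge1$ with $c_s\ge\prod_j(4c_{r_j})$ for each rule $r_1\cdots r_k\subseteq s$. For each $ur\in U$, writing $A=v_u$ and $B=v_{ur}$, we impose on $r$ the constraints
$$A(\mathbf{y})\le c_r(1-A(\mathbf{x})),\qquad 1-(2A+B)(\mathbf{y})\le c_r\big(2-(2A+B)(\mathbf{x})\big).\tag{6}$$
Let $I(c)$ denote the inequality $1-B(\mathbf{y})\le c(1-A(\mathbf{x}))$. Since $A+B\le1$, the inequality $I(c_r)$ implies (6). Conversely, adding twice the first part of (6) to the second yields $I(4c_r)$.

Consider a rule $r_1\cdots r_k\subseteq s$ in $\mathcal{K}$ and let $us\in U$. All words $ur_1\cdots r_j$ belong to $U$. Along any $r_1\cdots r_k$-path, chaining the inequalities $I(4c_{r_j})$ gives
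$$1-v_{us}(\mathbf{x}_k)\le1-v_{ur_1\cdots r_k}(\mathbf{x}_k)\le c_s(1-v_u(\mathbf{x}_0)).$$
This is $I(c_s)$, so the rule is captured.

Now suppose $r_1\cdots r_k\not\preceq s$. Let $v_u(\mathbf{x}_j)$ be 1 if $r_1\cdots r_j\preceq u$, and 0 otherwise. These points lie in the domain by the assumption of the proposition. Each step satisfies $I(1)$, so they form a path. However, $v_\varepsilon(\mathbf{x}_0)=1$ and $v_s(\mathbf{x}_k)=0$, so the endpoints violate $I(4c_s)$. □

### A.4 Proof of Proposition 4

We first show that a bounded sequence can only deviate from period 2 if its consecutive pairs have slack in every half-plane that contains them. Let $T\ge2$ be even, and let $\theta_l=12/(1+|l|)$ for $|l|\le T+1$.

**Lemma 4.** *Let $\xi_0,\dots,\xi_k$ lie in an interval of length $D$. Let $\max(|\alpha|,|\beta|)=1$, and assume that $\sigma_j=c-\alpha\xi_j-\beta\xi_{j+1}\ge0$ for all $j<k$. For $T+1\le t\le k-T-2$, it holds that*
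$$|\xi_{t+2}-\xi_t|\le\frac{2D}{T}+\sum_l\theta_l\,\sigma_{t+l}.$$

*Proof.* First assume $|\beta|=1$. By negating the sequence if needed, we may take $\beta=1$. With $\mu=-\alpha$, we then have $\xi_{j+1}=c+\mu\xi_j-\sigma_j$.

Define $\zeta_{t-T}=\xi_{t-T}$ and $\zeta_{j+1}=c+\mu\zeta_j$, and let $e_j=\zeta_j-\xi_j$. Then $e_{j+1}=\mu e_j+\sigma_j$, and hence
$$e_t=\sum_{l=1}^T\mu^{l-1}\sigma_{t-l},\qquad e_{t+2}-e_t=\sigma_{t+1}+\mu\sigma_t-(1-\mu^2)e_t.$$
The difference $\zeta_{j+2}-\zeta_j$ is multiplied by $\mu^2\in[0,1]$ when $j$ increases by 2. Therefore
$$\tfrac T2\,|\zeta_{t+2}-\zeta_t|\le|\zeta_t-\zeta_{t-T}|\le D+|e_t|.$$
We also have $(1-\mu^2)|\mu|^{l-1}\le2(1-|\mu|)|\mu|^{l-1}\le2/l$, and $2/T\le2/l$ for $l\le T$. Combining these bounds gives
$$|\xi_{t+2}-\xi_t|\le\frac{2D}T+\sigma_t+\sigma_{t+1}+\sum_{l=1}^T\frac4l\,\sigma_{t-l}.$$
If $|\alpha|=1$, reversing the sequence gives the same bound with $\sigma_{t+1+l}$ in place of $\sigma_{t-l}$. In both cases, each coefficient is at most the corresponding $\theta$. □

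Now let $T$ be the largest even number with $3T+2\le k$, and let $\eta=\frac1T\sum_l\theta_l=O(\log k/k)$. We may assume that $k$ is large enough to have $T\ge2$ and $\eta\le1$. Smaller values of $k$ are absorbed into $C$, since deleting $\mathbf{x}_1$ and $\mathbf{x}_2$ causes an error of at most $D$.

We slide gradually from the path to its shift by two positions, while mixing in other shifts to create slack. For $t=T+j$ with $0\le j\le T$, define
$$\mathbf{y}_t=(1-\eta)\Big(\big(1-\tfrac jT\big)\mathbf{x}_t+\tfrac jT\,\mathbf{x}_{t+2}\Big)+\frac1T\sum_l\theta_l\,\mathbf{x}_{t+1+l}.$$
These points belong to $Z$ by convexity. For $j<T$, the pair $(\mathbf{y}_t,\mathbf{y}_{t+1})$ is the sum of two terms:

- a convex combination of consecutive pairs of the path, in which $(\mathbf{x}_{t+1+l},\mathbf{x}_{t+2+l})$ has weight at least $\theta_l/T$;
- the perturbation $\big(\mathbf{0},\frac{1-\eta}T(\mathbf{x}_{t+3}-\mathbf{x}_{t+1})\big)$.

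Fix a coordinate $i$, with values $\xi_0,\dots,\xi_k$ along the path. Consider any half-plane $\alpha x+\beta y\le c$ which contains $\tau_i(a)$, with $\max(|\alpha|,|\beta|)=1$. By Lemma 4, applied at $t+1$, the slack of the new pair is at least
$$\frac1T\Big(\sum_l\theta_l\,\sigma_{t+1+l}-|\xi_{t+3}-\xi_{t+1}|\Big)\ge-\frac{2D}{T^2}.$$
For a point outside a closed convex set, the $\ell_1$-distance to the set is the supremum of its violations of such half-planes. Hence $\mathrm{err}_a(\mathbf{y}_t,\mathbf{y}_{t+1})\le2D/T^2$.

Finally, $\mathbf{y}_T$ and $\mathbf{y}_{2T}$ are within $\ell_\infty$-distance $\eta D$ of $\mathbf{x}_T$ and $\mathbf{x}_{2T+2}$, respectively. The sequence
$$\mathbf{x}_0,\dots,\mathbf{x}_{T-1},\ \mathbf{y}_T,\dots,\mathbf{y}_{2T},\ \mathbf{x}_{2T+3},\dots,\mathbf{x}_k$$
thus has $k-2$ steps and total error at most $2\eta D+2D/T$. □

### A.5 Proof of Proposition 5

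Condition 1 trivially implies condition 2.

#### A.5.1 Necessity

Let an arbitrary rule base be captured with margin $\delta$. We first follow Rabin (1963). Partition $Z$ into finitely many cells of $\ell_\infty$-diameter at most $\delta/3$. The *type* of a non-empty word $u$ is the set of pairs of cells that contain the endpoints of some $u$-path.

Suppose that $u$ and $u'$ have the same type and that $u'v\in L_s$. In any $uv$-path, we can replace the interior of the $u$-part by that of a $u'$-path whose endpoints lie in the same cells. This gives $\mathrm{err}_{u'v}\le2\delta/3$ for the endpoints of the path, and so $uv\in L_s$. Since there are finitely many types, $L_s$ is regular by the Myhill–Nerode theorem.

Next, Proposition 4 provides an $N_0$ such that, for $k\ge N_0$, the endpoints of every $ua^{k+2}v$-path satisfy $\mathrm{err}_{ua^kv}<\delta$. Hence
$$ua^kv\in L_s\implies ua^{k+2}v\in L_s\qquad(k\ge N_0).$$
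By regularity, there are $N\ge N_0$ and $p\ge1$ such that $a^N$ and $a^{N+2p}$ are interchangeable in every $L_s$, for every $a$. Thus $ua^{N+2}v\in L_s$ implies $ua^{N+2p}v\in L_s$, and then $ua^Nv\in L_s$. This establishes condition 3.

#### A.5.2 Construction

Let $\mathcal{K}$ be flat and satisfy condition 3, where we may assume $N\ge2$. Let $M_s$ be the set of bodies of rules with head $s$, so that $L_s=M_s\cup\{s\}$. Take the disjoint union, over all $s\in\mathcal{R}$, of the minimal complete deterministic automata for $M_s$ over the base relations. We write $q_s$ for the initial states, $F$ for the set of accepting states, and $qw$ for the state reached from $q$ by reading $w$. By minimality, $qa^{N+2}=qa^N$. Let $\kappa=4^{-N-1}$.

The embedding processes each maximal run of one relation as a whole. It uses three kinds of quantities.

**Counters** For each base relation $a$, we have variables $\beta_a$, $\pi_a$ and $\alpha_{a,j}$ for $1\le j\le N$. At an entity which is followed by exactly $l\ge0$ consecutive $a$-steps, their *ideal values* are
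$$\beta_a=1-4^{-l},\qquad\pi_a=l\bmod2,\qquad\alpha_{a,j}=2^{1-j}(1-2^{-l}).$$

**Gates** Let $g_{a,j}=\alpha_{a,j}-\beta_a+(1-2^{-j})^2$. Its ideal value is $(2^{-l}-2^{-j})^2$, which is 0 if $l=j$ and at least $\kappa$ otherwise. Let $f_{a,j}$ be $\pi_a$ for even $j$ and $1-\pi_a$ for odd $j$. Its ideal value is 0 if $l\equiv j\pmod2$ and 1 otherwise.

**Registers** We have a variable $\iota_s$ for each relation $s$, and registers $p_{a,q}$ and $\ell_{a,q}$ for each base relation $a$ and state $q$. For $q\in F$, the register $p_{a,q}$ is a fresh variable. Every other register is 1 minus a fresh variable, and thus equals 1 at the origin. An *$a$-source for $q$* is either a register $p_{b,q}$ with $b\ne a$ or, if $q=q_s$, the expression $\iota_s-1+\kappa$.

For each base relation $a$, we impose the following constraints.

- **(D1)** $\beta_a(\mathbf{x})=\frac14\beta_a(\mathbf{y})+\frac34$, $\ \pi_a(\mathbf{x})=1-\pi_a(\mathbf{y})$ and $\alpha_{a,j}(\mathbf{x})=\frac12\alpha_{a,j}(\mathbf{y})+2^{-j}$. The counters of all other base relations are 0 at $\mathbf{x}$.
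- **(D2)** $p_{a,q}(\mathbf{x})\le p_{a,q}(\mathbf{y})$ and $\ell_{a,q}(\mathbf{x})\le\ell_{a,q}(\mathbf{y})$, for all $q$.
- **(D3)** At $\mathbf{x}$, every $a$-source $S$ for $q$ satisfies $S\le p_{a,qa^j}+g_{a,j}$ for $1\le j<N$, and $S\le\ell_{a,qa^j}+f_{a,j}$ for $j\in\{N,N+1\}$.
- **(D4)** At $\mathbf{x}$, we have $\ell_{a,q}\le p_{a,q}+g_{a,N}$, for all $q$.

For every relation $s$, base or not, we impose:

- **(D5)** $\Delta_s(\mathbf{x},\mathbf{y})\ge\kappa/7$, where $\Delta_s(\mathbf{x},\mathbf{y})=2-(\omega+\iota_s)(\mathbf{x})+(\omega+\iota_s)(\mathbf{y})$.

Each form involves at most four variables, with coefficients $\pm1$, so this is a MuRE embedding over $Z_m$. Constraints on $\mathbf{x}$ alone have scale factor 0. As all scale factors lie in $[-1,1]$, a pair violates each constraint of a relation $r$ by at most $\mathrm{err}_r$.

**Lemma 5.** *For $w\in M_s$ and all $\mathbf{x},\mathbf{y}\in Z_m$, it holds that $\kappa\le12\,\mathrm{err}_w(\mathbf{x},\mathbf{y})+7\Delta_s(\mathbf{x},\mathbf{y})$.*

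*Proof.* Consider a sequence $\mathbf{x}=\mathbf{x}_0,\dots,\mathbf{x}_k=\mathbf{y}$ whose steps have errors $\epsilon_1,\dots,\epsilon_k$ with respect to $w$. Let $E$ be their sum, and put $\epsilon_{k+1}=\omega(\mathbf{y})$.

Take a maximal run $a^l$ of $w$, from position $i$ to $i'=i+l$, and let $E'=\epsilon_{i+1}+\dots+\epsilon_{i'+1}$. At $\mathbf{x}_{i'}$, the counters of $a$ are at most $\epsilon_{i'+1}$. This follows from (D1) for the next relation or, if $i'=k$, from the definition of $P_m$. Working backwards with (D1), they are within $E'$ of their ideal values throughout the run. The gates $f_{a,j}$ and $g_{a,j}$ are thus within $E'$ and $2E'$ of theirs.

Suppose that the automaton, started in $q_s$, enters this run in state $q$ and leaves it in state $q'=qa^l$. We claim that every $a$-source $S$ for $q$ satisfies
$$S(\mathbf{x}_i)\le p_{a,q'}(\mathbf{x}_{i'})+6E'.\tag{7}$$

- If $l<N$, we apply (D3) with $j=l$, losing at most $3E'$. We then apply (D2) along the run, losing at most $E'$.
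- If $l\ge N$, we take $j\in\{N,N+1\}$ with $j\equiv l\pmod2$, so that $qa^j=q'$. By (D3), we pass from $S$ to $\ell_{a,q'}$, losing at most $2E'$. At position $i'-N$, we pass to $p_{a,q'}$ by (D4), losing at most $3E'$. The applications of (D2) before and after this position lose at most $E'$ in total.

The register $p_{a,q'}$ is a source for the next run, so we can chain (7) over all runs, starting from $\iota_s-1+\kappa$. The quantities $E'$ sum to at most $2E+\omega(\mathbf{y})$. The last state is accepting, so the last register is at most $\omega(\mathbf{y})$. Hence
$$\iota_s(\mathbf{x})-1+\kappa\le12E+7\omega(\mathbf{y}).$$
The result follows because $\Delta_s(\mathbf{x},\mathbf{y})\ge1-\iota_s(\mathbf{x})+\omega(\mathbf{y})$. □

**Lemma 6.** *If $w\notin L_s$, then some $w$-path has $\Delta_s(\mathbf{x}_0,\mathbf{x}_k)=0$.*

*Proof.* Let $\mathbf{x}_k$ be the origin. At all earlier positions, set $\omega=1$ and give the counters their ideal values. Set $\iota_s(\mathbf{x}_0)=1$, and let all other values of the variables $\iota_r$ be 0. Then $\Delta_s(\mathbf{x}_0,\mathbf{x}_k)=0$.

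Let $w_0$ be the longest prefix of $w$ which consists of base relations. Consider a maximal run $a^l$ of $w_0$, starting at position $i$, which the automaton enters in state $q$ when started in $q_s$. Take $j\in\{N,N+1\}$ with $j\equiv l\pmod2$. We set $p_{a,qa^l}=\ell_{a,qa^j}=\kappa$ at the positions $i,\dots,i+l$ other than $k$. All remaining register values at positions before $k$ are 0. We now check the constraints.

- (D1) holds by construction.
- (D2) can only fail in the last step, for a register $p_{a,q}$ with $q\in F$. This would require $w=w_0$ and $q_sw\in F$, contradicting $w\notin L_s$.
- In (D3), a source is only positive at the start of a run of $w_0$. There it equals $\kappa$ and belongs to the current state. In each inequality, either the gate is at least $\kappa$ or the register equals $\kappa$.
- In (D4), the gate is only below $\kappa$ when exactly $N$ steps of the run remain. Then $l\ge N$, and thus $qa^l=qa^j$.
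- For (D5), a step labelled $r$ has $\Delta_r\ge1$, unless $r=s$ and the step goes from $\mathbf{x}_0$ to $\mathbf{x}_k$. This would mean that $w=s\in L_s$. □

The head $s$ of a rule is only subject to (D5). Lemma 5, with $\mathrm{err}_w=0$, therefore shows that every rule in $\mathcal{K}$ is captured. For $w\notin L_s$, the endpoints from Lemma 6 satisfy $\mathrm{err}_s\ge\kappa/7$ by (D5), and $\mathrm{err}_{w'}\ge\kappa/12$ for every $w'\in M_s$ by Lemma 5. The embedding thus has margin $\kappa/12$. □

### A.6 Proof of Proposition 6

We identify entities with their embeddings in $Z$. For $j=1,\dots,6$, gadget $j$ has its own eight entities $o,p,p',q,q',z,c,c'$ and the following $t_j$-edges:
$$o\to p,\quad o\to p',\quad p'\to q,\quad p\to q',\quad q\to z,\quad q'\to z,\quad c\to c'.$$
We consider two points of $Z$:
$$\mathbf{x}_j=\tfrac16(2o+q+q'+c+p),\qquad\mathbf{y}_j=\tfrac16(p+p'+2z+c'+q).$$

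**Lemma 7.** *If the edges of gadget $j$ are captured, then $\tau\models t_j(\mathbf{x}_j,\mathbf{y}_j)$.*

*Proof.* We work in one coordinate, so that all entities are numbers. If $|p-p'|\le|q-q'|$, then $\tilde q=\frac12(q+q'+p-p')$ lies between $q$ and $q'$, and
$$6(x_j,y_j)=(o,p)+(o,p')+2(\tilde q,z)+(c,c')+(p',q).$$
Otherwise, $\tilde p=\frac12(p+p'+q-q')$ lies between $p$ and $p'$, and
$$6(x_j,y_j)=2(o,\tilde p)+(q,z)+(q',z)+(c,c')+(p,q').$$
In both cases, $(x_j,y_j)$ is a convex combination of points from the region of $t_j$. □

We call the entities occurring in $\mathbf{x}_j$ *entries* and those occurring in $\mathbf{y}_j$ *exits*. A gadget has three *channels*:

- from $o$ to $\{p,p'\}$, with weight 2;
- from $\{q,q'\}$ to $z$, with weight 2;
- from $c$ to $c'$, with weight 1.

In gadget $j$, we colour channels of total weight $j-1$ blue and the others red. Entries and exits inherit the colour of their channel. The remaining entry $p$ is red and the remaining exit $q$ is blue. Note that $p$ and $q$ each receive one colour as an entry and one as an exit.

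We add an entity $e$, as the single red exit of gadget 0, and an entity $f$, as the single blue entry of gadget 7. We let $\mathbf{y}_0=e$ and $\mathbf{x}_7=f$. For $0\le j\le6$, the relation $r_j$ links each exit of gadget $j$ to each entry of gadget $j+1$ of the same colour. This defines $\mathcal{G}$. The rule $\rho$ is
$$r_0\,t_1\,r_1\cdots t_6\,r_6\subseteq s.$$

Every $t_j$-edge from an entry to an exit stays within a channel. A path in $\mathcal{G}$ which starts at $e$ and matches the body of $\rho$ would therefore remain red, so $(e,s,f)$ is not entailed.

On the other hand, the blue entities have total coefficient $j/6$ in both $\mathbf{y}_j$ and $\mathbf{x}_{j+1}$. Hence $(\mathbf{y}_j,\mathbf{x}_{j+1})$ is a convex combination of $r_j$-edges. Together with Lemma 7, this shows that $e,\mathbf{x}_1,\mathbf{y}_1,\dots,\mathbf{x}_6,\mathbf{y}_6,f$ is a path for the body of $\rho$. Thus $(e,s,f)$ is captured, which proves the first part.

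For the second part, list the entities as $e=v_0,\dots,v_{49}=f$, such that all edges point forward. Take fresh relations $b_1,\dots,b_{49}$. Let $\mathcal{K}$ consist of $\rho$ and the rules $b_{i+1}\cdots b_j\subseteq r$ for all $(v_i,r,v_j)\in\mathcal{G}$.

If these rules are captured, then every $b_1\cdots b_{49}$-path is an embedding of the entities which captures the triples in $\mathcal{G}$. By the first part, $b_1\cdots b_{49}\subseteq s$ is captured. This rule is not entailed, since a derivation would yield a path from $e$ to $f$ in $\mathcal{G}$ matching the body of $\rho$. □

### A.7 Cross-coordinate Comparisons

For comparison, we record a variant of the rule graph construction of Pavlović et al. (2024). Let $\mathcal{K}$ be finite-state. We use one coordinate in $[0,1]$ for each of the finitely many quotients $q=u^{-1}L_s=\{v\mid uv\in L_s\}$. The relation $r$ requires $x_q\le y_{q'}$ whenever $q'\subseteq r^{-1}q$, and $\mathrm{err}_r$ is the largest violation of these constraints.

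If $w\preceq s$, then $s^{-1}q\subseteq w^{-1}q$. Every constraint of $s$ is therefore the sum of a chain of constraints along $w$, and hence $\mathrm{err}_s\le\mathrm{err}_w$.

If $r_1\cdots r_k\notin L_s$, we set coordinate $q$ of $\mathbf{x}_j$ to 1 if $q\subseteq(r_1\cdots r_j)^{-1}L_s$, and to 0 otherwise. This gives a path. Since $s^{-1}L_s$ contains the empty word, its endpoints violate the constraint of $s$ for $q=L_s$ and $q'=s^{-1}L_s$ by 1. Thus $\mathcal{K}$ is captured with margin 1.
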